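\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sfa}{\mathsf a}\newcommand{\sfb}{\mathsf b}\newcommand{\sfc}{\mathsf c}
\newcommand{\sfL}{\mathsf L}\newcommand{\sfy}{\mathsf y}\newcommand{\sfm}{\mathsf m}

\title{Universal discrete scale invariance at the edge of a radially confined Riesz gas with $d-5\le k<d-4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the large-$N$ edge profile of a Riesz gas in $\mathbb R^d$ with pair potential $|x|^{-k}/k$, for $k>-2$ and $d-5\le k<d-4$. In three dimensions this is the whole range $-2<k<-1$. For any smooth radial trap, we prove that the boundary of a filled annulus is of one of two kinds. Either the density vanishes at least as fast as the power $3-(d-k)/2$ of the distance, or the gas continues beyond the edge as an asymptotically self-similar sequence of spherical delta peaks separated by holes. In the second case the $j$-th peak lies at a distance proportional to $q^j$ from the edge and has mass proportional to $q^{(1+\eta)j}$, as $j\to\infty$. The bulk density then vanishes with an anomalous exponent $\eta>0$, modulated by an explicit log-periodic function. The numbers $q$ and $\eta$ depend only on $d-k$. We show that the second case occurs when a neutral plasma with a smooth, radially nonincreasing background is slightly compressed by a spherical hard wall. It also occurs for the field-free gas on a sphere with a small cap removed. The proof establishes that a nonlocal recursion between consecutive holes is a contraction.
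\end{abstract}

\section{Introduction}

The Riesz gas is a basic model of particles with long-ranged repulsion \cite{Lewin,BHS}. In $d$ dimensions and in a trap $V$, its energy is
\begin{equation}
N\sum_{i=1}^N V(x_i)+\frac12\sum_{i\ne j}K(x_i-x_j),\qquad K(x)=\frac{|x|^{-k}}{k},\qquad -2<k<d,
\end{equation}
with $K(x)=-\log|x|$ for $k=0$. We take $V$ radial and continuous, and place a hard wall at $|x|=R$. This is the same as conditioning the farthest particle to lie within distance $R$ of the origin. For large $N$ the average density is the probability measure $\mu$ on $\{|x|\le R\}$ that minimises
\begin{equation}
\mathcal E[\mu]=\int V\,d\mu+\frac12\iint K(x-y)\,d\mu(x)\,d\mu(y).
\end{equation}
All our results concern this minimiser. It is unique, hence radial, and there is a chemical potential $c_*$ such that
\begin{equation}\label{Frost}
u:=K*\mu+V-c_*\ge0\quad\text{for }|x|\le R,\qquad u=0\quad\text{on }\supp\mu,
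\end{equation}
outside a set of zero capacity; see \cite[Chapter 4]{BHS} and \cite[Section 3]{BLY}.

The behaviour of $\mu$ at the edge of its support is the starting point for any study of extreme particles \cite{DM,Dhar,K22}. Put $\sigma=(d-k)/2$. The known results fall into three regimes.
\begin{itemize}
\item[(i)] \emph{$\sigma\le1$.} At a regular free edge the density behaves as the power $1-\sigma$ of the distance \cite{CSS,Agarwal}. A wall produces an integrable divergence or, in the Coulomb case $\sigma=1$, a delta peak \cite{DM,Dhar,Cunden}.
\item[(ii)] \emph{$1<\sigma<2$.} In a harmonic trap the edge exponent is still $1-\sigma$, so the density diverges \cite{Agarwal,FM}. For $d=1$, Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr \cite{K21} found that a wall splits the gas into a bulk and a delta peak with a hole between them. The complete collapse onto a flat wall, and the gap next to it, have since been studied rigorously in all dimensions \cite{BLY,LW}.
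\item[(iii)] \emph{$\sigma\ge2$.} The power $1-\sigma$ is no longer integrable. At $\sigma=2$ the bulk can end in a delta peak \cite{CSW}. In a harmonic trap, and in many others, there is no bulk and the whole gas lies on one sphere \cite{FM,CMSVW}.
\end{itemize}
A bulk is nevertheless natural for every $\sigma$, since a gas in a neutralising background reproduces that background. If a wall pushes such a gas and opens a hole as in \cite{K21}, the bulk has to end somewhere. For $\sigma>2$ it cannot end with the usual exponent.

Our goal is to find the law that replaces it. We do so for $2<\sigma\le5/2$. For $d=3$ this covers all of $-2<k<-1$, the exponents for which the hole of \cite{K21} appears on the line. It also covers the potential $-|x|$ for $d=4$ and the log gas for $d=5$. Apart from one exceptional case, which we exclude for the compressed plasma, the edge is again universal. It is, however, invariant only under a discrete group of dilations \cite{Sornette}, and its exponent is not given by dimensional analysis.

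The closest earlier results that we know come from optimal control. Fuller \cite{Fuller} found optimal trajectories whose switchings accumulate geometrically. Robbins \cite{Robbins} found the same for the contacts with a third-order state constraint, a one-dimensional analogue of the case $\sigma=3$; see also \cite{ZB}. Those problems are ordinary differential equations, and self-similarity follows from scaling in a state space of low dimension. Here $\sigma$ is not an integer, every peak acts on every other, and the state carried from one hole to the next is a pair of functions. Fractal minimisers have also been constructed for specially designed interaction potentials \cite{CS}.

Section \ref{summary} states the results and Section \ref{derivation} proves them. We conclude in Section \ref{conclusions}. Three auxiliary arguments are given in the Appendix.

\section{Summary of the results}\label{summary}

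Throughout the paper we assume
\begin{equation}\label{range}
k>-2,\qquad \theta:=\sigma-2=\frac{d-4-k}{2}\in\Big(0,\frac12\Big].
\end{equation}
We call a sphere $|x|=R_c$, with $0<R_c<R$, an \emph{edge} if $\supp\mu$ contains an annulus adjacent to it on exactly one side. That side is the \emph{filled side}.

\begin{theorem}[The edge law]\label{thm1}
Assume \eqref{range}. There are numbers $q\in(0,2/9]$ and $\eta\in(0,1-\theta)$, depending only on $\theta$, with the following property. Let $|x|=R_c$ be an edge for a radial trap $V$ that is smooth near it. Then $\mu$ has a density on the filled side near the edge. Let $\varrho(\xi)$ be the mass per unit radius at depth $\xi$ on that side. Exactly one of the following holds.
\begin{itemize}
\item[(a)] \emph{Exceptional edge:} $\varrho(\xi)=O(\xi^{1-\theta})$ as $\xi\to0$.
\item[(b)] \emph{Self-similar edge:} on the other side and near the edge, $\mu$ consists of masses $m_j$ spread uniformly on spheres of radii $R_j$, which tend monotonically to $R_c$. There are $\mathcal A,\mathcal B>0$ such that
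\begin{equation}\label{law}
|R_j-R_c|\sim\mathcal A\,q^j,\qquad m_j\sim\mathcal B\,(\mathcal A\,q^j)^{1+\eta},
\end{equation}
with relative errors exponentially small in $j$. As $\xi\to0$,
\begin{equation}\label{density}
\varrho(\xi)=\frac{\sin\pi\theta}{\pi}\,\mathcal B\,\xi^{\eta}\,\big[\Pi(\xi/\mathcal A)+o(1)\big],\qquad
\Pi(z)=\sum_{j\in\mathbb Z}\frac{(q^j/z)^{\theta+\eta}}{1+q^j/z}.
\end{equation}
\end{itemize}
The function $\Pi$ satisfies $\Pi(qz)=\Pi(z)$ and is not constant. The pair $(q,\eta)$ solves
\begin{equation}\label{eqs}
\sum_{j\in\mathbb Z}q^{(\theta+\eta)j}\int_0^1(1-s)^{\sigma+i}\Big[(1-sq^{-j})_+^{\theta-1}-1\Big]ds=0,\qquad i=0,1.
\end{equation}
As $\theta\to0$ we have $q\sim\theta/3$ and $\eta\sim\log2/\log(1/\theta)$.
\end{theorem}

Here $x_+^a$ means $0$ for $x\le0$. The trap, the wall and the dimension enter \eqref{law} and \eqref{density} only through the two scales $\mathcal A$ and $\mathcal B$. For orientation, a numerical solution of \eqref{eqs} at $\theta=1/2$ gives $q\approx0.165$ and $\eta\approx0.04$. These decimals play no role in the proofs.

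Case (a) cannot be dropped. Indeed, \eqref{red1} and \eqref{red2} below show that a multiple of $(1-|x|^2)_+^{1-\theta}$ is the minimiser for a suitably tuned polynomial trap. It does not occur in the following two problems.

\begin{theorem}[The gas pushed by a wall]\label{thm2}
Assume \eqref{range}.
\begin{itemize}
\item[(1)] Let $f$ be a radially nonincreasing probability density with finite second moment, smooth and positive for $|x|<R_*$ and zero beyond, where $0<R_*\le\infty$. Let $V=-K*f$ and $R<R_*$. If $R$ is close enough to $R_*$, then $\supp\mu$ contains a ball centred at the origin. Whenever it contains such a ball, the boundary of the largest one is a self-similar edge.
\item[(2)] For small $\varepsilon>0$, the probability measure minimising $\iint K$ on $\{y\in\mathbb S^d:y_{d+1}\le1-\varepsilon\}$ fills a smaller cap around the south pole. At the rim of this cap, case (b) of Theorem \ref{thm1} holds with distances measured along meridians.
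\end{itemize}
\end{theorem}

Part (1) includes a uniformly charged ball and a Gaussian cloud as backgrounds.

\section{Derivation}\label{derivation}

We use the abbreviations $\kappa=k/2>-1$, $n=3+\theta$ and $p=2-\theta$, and the fractional integrals
\[
I^\alpha\varphi(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-y)^{\alpha-1}\varphi(y)\,dy,\qquad
I_-^\alpha\rho(t)=\frac1{\Gamma(\alpha)}\int_{y>t}(y-t)^{\alpha-1}d\rho(y).
\]
The inverse of $I^\alpha$ is denoted by $\partial^\alpha$. Their standard properties can be found in \cite{SKM}.

\subsection{Reduction to one variable}

Put $t=|x|^2$. Write the image of a radial measure $\mu$ under $x\mapsto t$ as $\pi^{d/2}\Gamma(d/2)^{-1}t^{d/2-1}d\rho(t)$, so that $\rho$ is the ordinary density when there is one. Let $B$ be a ${\rm Beta}(\kappa+1,\sigma-1)$ random variable, and let $M_\mu(\tau)=\int\mathbb P(|x|^2B\le\tau)\,d\mu(x)$. We show in Appendix \ref{A1} that there is a function $P_\mu$ with
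\begin{align}
K*\mu&=c_1\,t^{1-d/2}\,I^{\sigma-1}(\tau^\kappa P_\mu),\label{red1}\\
\tau^{\kappa+1}P_\mu'(\tau)&=-c_2M_\mu(\tau)=-\int_0^\tau s^\kappa I_-^{\sigma-1}\rho(s)\,ds.\label{red2}
\end{align}
Here $c_1,c_2>0$, and the last equality assumes that there is no atom at the origin. This is a form of the known factorisation of radial Riesz potentials into fractional integrals \cite{Rubin}. It shows that $u$ is continuous for $x\ne0$, so \eqref{Frost} holds at all such points.

Now fix an edge and put $b=R_c^2$. We keep only the part of $\mu$ in a thin annulus around the edge, and add the potential of the rest to $V$, which stays smooth near the edge. The inversion $x\mapsto x/|x|^2$, with $\mu$ weighted by $|x|^{-k}$ and $u$ by $|x|^k$, preserves \eqref{Frost} near the edge for a new smooth trap. The conclusions of Theorem \ref{thm1} are invariant under smooth changes of the radial coordinate and smooth positive weights. So we may assume that the filled side is $t<b$, and prove the theorem for $\rho$.

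Let $U=c_1^{-1}t^{d/2-1}u$ for $t>b$ and $U=0$ for $t\le b$, and define $v=t^{1-\kappa}\partial^\sigma U$. Since $u=0$ just below $b$, the integrable function $U-I^{\sigma-1}(\tau^\kappa P_\mu)$ is smooth near $b$. Hence $v-(tP_\mu'+\kappa P_\mu)$ is smooth near $b$. By \eqref{red2} there is a smooth function $W$ such that, near $b$,
\begin{equation}\label{system}
U=I^\sigma(t^{\kappa-1}v),\qquad v'=W-I_-^{1+\theta}\rho,\qquad v=0\ \text{ for }t\le b.
\end{equation}
Moreover $U\ge0$, and $U=U'=0$ on $\supp\rho$. By \eqref{system}, $v'$ is H\"older continuous of order $\theta$, and $U'''$ of every order below $2\theta$. We write $g=v''=W'+I_-^\theta\rho$. In a \emph{hole}, meaning a component of the complement of $\supp\rho$,
\begin{equation}\label{gprime}
g'(t)=W''(t)+\frac{1-\theta}{\Gamma(\theta)}\int_{y>t}(y-t)^{-p}\,d\rho(y).
\end{equation}

\subsection{The two kinds of edge}\label{twokinds}

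For $t\le b$ let $g_+=W'+I_-^\theta(\rho1_{>b})$. Since $g=0$ there, $g_+=-I_-^\theta(\rho1_{\le b})\le0$. By monotone convergence, $g_0=g_+(b)$ is finite and $g_0\le0$. For $x>0$,
\begin{equation}\label{gright}
g(b+x)=g_0+W'(b+x)-W'(b)+\frac1{\Gamma(\theta)}\int_{y>0}\big[(y-x)_+^{\theta-1}-y^{\theta-1}\big]\,d\rho(b+y).
\end{equation}
The bracket has $L^1(0,X)$ norm at most $CXy^{\theta-1}\min(1,X/y)$. Dominated convergence gives $v(b+x)=g_0x^2/2+o(x^2)$. As $U\ge0$, we conclude that $g_0=0$.

Thus $I_-^\theta(\rho1_{\le b})(t)=\int_t^bg_+'$. We invert this Abel equation using
\begin{equation}\label{elem}
\int_0^x(x-s)^{\alpha-1}(s+y)^{-\alpha-1}ds=\frac{(x/y)^\alpha}{\alpha\,(x+y)}
\end{equation}
with $\alpha=1-\theta$. It follows that $\rho1_{\le b}$ has, near $b$, the density
\begin{equation}\label{bulk}
\rho(b-\xi)=\frac{\sin\pi\theta}{\pi}\int_{y>0}\Big(\frac\xi y\Big)^{1-\theta}\frac{d\rho(b+y)}{y+\xi}+O(\xi^{1-\theta}).
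\end{equation}
So the edge is exceptional if and only if $T:=\int_{y>b}(y-b)^{-p}d\rho(y)$ is finite.

Until Section \ref{wall} we assume $T=\infty$. Then $\supp\rho$ accumulates at $b$ from the right. By \eqref{gprime}, $v'''>0$ in all holes close to $b$.

\subsection{The support beyond the edge is discrete}

\begin{lemma}\label{discrete}
For small $\delta$, we have $v\ge0$ on $\Sigma=\supp\rho\cap[b,b+\delta]$, and $b$ is the only accumulation point of $\Sigma$.
\end{lemma}

\begin{proof}
Let $t>b$ be an accumulation point of $\Sigma$. By Rolle's theorem, $U$ and its first three derivatives vanish at $t$. The H\"older continuity of $U'''$ then allows us to integrate by parts, and gives
\begin{equation}\label{flat}
t^{\kappa-1}v=\int_b^t\frac{U(y)\,dy}{\Gamma(-\sigma)(t-y)^{\sigma+1}}<0,\qquad
(t^{\kappa-1}v)'=\int_b^t\frac{U(y)\,dy}{\Gamma(-\sigma-1)(t-y)^{\sigma+2}}>0.
\end{equation}
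The inequalities are strict because $(b,t)$ contains a hole, where $v\not\equiv0$.

Next consider a hole $(t_-,t_+)$ of length $\ell$ with both ends in $\Sigma$. We claim that
\begin{equation}\label{step}
v(t_+)>(1+O(\ell))\,v(t_-).
\end{equation}
Applying $\partial^\sigma$ to $U1_{>t_-}$ shows that in the hole $U=I^\sigma[(t^{\kappa-1}v+\tilde v)1_{>t_-}]$, where
\begin{equation}\label{vtilde}
\tilde v(t)=\frac1{|\Gamma(-\sigma)|}\int_b^{t_-}U(y)(t-y)^{-\sigma-1}dy
\end{equation}
is nonnegative, nonincreasing and $O((t-t_-)^{-\theta})$. Rescale the hole to $0<s<1$ and let $w=(t/t_-)^{\kappa-1}=1+O(\ell)$. Put
\[
\Psi(s)=s(1-s)^{1+\theta}+\alpha\,s^2(1-s)^\theta.
\]
The two terms, viewed as densities, have means $2/(4+\theta)<1/2$ and $3/(4+\theta)>1/2$. Hence, for small $\ell$, there is a bounded $\alpha>0$ with $\int\Psi'w\,s(1-s)\,ds=0$.

We have $\Psi'=(1-s)^{\theta-1}L(s)$ with $L$ quadratic and $L(0)>0>L(1)$. In particular $\Psi'$ changes sign once, from positive to negative. The conditions $U(t_+)=U'(t_+)=0\le U''(t_+)$ give $\int\Psi'(t^{\kappa-1}v+\tilde v)\le0$. Since $\int\Psi'\tilde v\ge0$, we get $\int\Psi'wv\le0$. Now write
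\[
v=v(t_-)(1-s)+v(t_+)s-s(1-s)\Delta(s).
\]
The divided difference $\Delta$ is strictly increasing because $v'''>0$. Therefore $\int\Psi'w\,s(1-s)\Delta<0$. Both $\int\Psi'w(1-s)$ and $-\int\Psi'ws$ equal $\int\Psi+O(\ell)$, and \eqref{step} follows.

Suppose that $v<0$ at some point of $\Sigma$, and let $t_*$ be the last point of $\Sigma$ before it with $v(t_*)\ge0$. Fix a large constant $C$. By \eqref{step}, $t_*$ is not the left end of a hole, and $e^{-Ct}v$ increases across every hole between the two points. By \eqref{flat}, its derivative is nonnegative almost everywhere on $\Sigma$. So $e^{-Ct}v$ cannot become negative, a contradiction. Thus $v\ge0$ on $\Sigma$, and \eqref{flat} excludes accumulation points other than $b$.
\end{proof}

\subsection{The recursion between consecutive holes}

By Lemma \ref{discrete}, to the right of $b$ and near it, $\rho$ consists of atoms $\rho_j$ at points $t_j\downarrow b$. Hole $j$ is $(t_{j+1},t_j)$, and its length is $\ell_j$. Put
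\begin{gather*}
D=(2+2\theta)(3+2\theta),\qquad E=(n+1)(n+2),\\
a_j=\frac{(1-\theta)\rho_j\ell_j^{\theta-1}}{D\,\Gamma(\theta)},\qquad q_j=\frac{\ell_j}{\ell_{j-1}},\qquad r_j=\frac{a_j}{a_{j-1}}.
\end{gather*}
In hole $j$ we use the coordinate $s=(t-t_{j+1})/\ell_j$ and write $\bar s=1-s$. We measure $v$ in units of $a_j\ell_j^2$, and $U$ in units of $b^{\kappa-1}a_j\ell_j^{n+1}/\Gamma(n+1)$. The rest of the gas acts on the hole through two functions.

\medskip\noindent\emph{The outer function.} Equation \eqref{gprime} reads $g'=G_j+\omega_j$, where $\omega_j=\ell_jW''/a_j$ and
\[
G_j(s)=D\,\bar s^{\,-p}+\gamma_j(s),\qquad s<1.
\]
The function $\gamma_j$ comes from the mass beyond $t_j$. It is a positive mixture of the functions $(y-s)^{-p}$ with $y>1$. Hence $\Lambda_j=G_j'/G_j$ satisfies
\begin{equation}\label{Lambda}
0\le\Lambda\le p/\bar s,\qquad 0\le\Lambda'\le(p+1)\Lambda/\bar s.
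\end{equation}

\medskip\noindent\emph{The inner function.} Define
\[
S_j(x)=c+\int\frac{d\zeta(\xi)}{x+\xi},\qquad c=n\,v(0),\qquad d\zeta=\frac{\sin\pi\theta}{\pi}\,\xi^{-\sigma}U(-\xi)\,d\xi\quad(\xi>0).
\]
Both $c$ and $\zeta$ are nonnegative, the former by Lemma \ref{discrete}. We call such an $S$ \emph{positive}. Let $S_j^+$ be defined in the same way at $s=1$, from $v(1)$ and $U(1-\xi)$. For signed $c$ and $\zeta$ we use the norm
\[
\|S\|=|c|+2\|\zeta\|,\qquad \|\zeta\|=\sup\Big\{\int\varphi\,d\zeta:\ |\varphi|\le1,\ |\xi\varphi'|\le1\Big\}.
\]
Then $|S(1)|+|S'(1)|\le\|S\|$. Put $J_i(S)=iS(1)-S'(1)$ for $i=1,2$. For positive $S$ we have $0\le J_1\le\frac23J_2$.

\medskip\noindent\emph{Matching.} Let $h^-=v'(0)$, $h^+=v'(1)$, $F^-=-g(0+)$ and $F^+=-g(1+)$. A change of units at $t_j$ gives the exact relations
\begin{equation}\label{match}
\begin{gathered}
F^-_{j-1}=r_jF_j^+,\qquad h^-_{j-1}=r_jq_jh_j^+,\qquad S_{j-1}(x)=r_jq_j^2\,S_j^+(x/q_j),\\
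\gamma_j(s)=\frac{q_j}{r_j}\,G_{j-1}(-q_j\bar s).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Solution in one hole.} By \eqref{vtilde} and \eqref{elem} with $\alpha=\sigma$,
\begin{equation}\label{hole}
U(x)=x^\sigma\int\frac{d\zeta(\xi)}{x+\xi}+n\sigma\int_0^x(x-s)^{\sigma-1}(t/b)^{\kappa-1}v(s)\,ds,\qquad 0\le x\le1.
\end{equation}
First replace $(t/b)^{\kappa-1}$ by $1$ and $\omega_j$ by $0$. We call this the \emph{flat} problem. In it,
\[
U(x)=x^\sigma S(x)+h^-x^n-\frac{F^-x^{n+1}}{n+1}+\frac1{n+1}\int_0^x(x-s)^{n+1}G(s)\,ds.
\]
Let $H=\int s\bar s^{\,n}G$ and $A=\int\bar s^{\,n}G$, with integrals over $(0,1)$. The conditions $U(1)=U'(1)=0$ determine $h^-$ and $F^-$. Then $h^+=h^--F^-+\int\bar sG$ and $F^+=F^-+D/(1-\theta)-\int\gamma$. The result is
\begin{equation}\label{formulas}
\begin{aligned}
h^-&=H-J_2(S),& h^+&=\frac{n\sigma}\theta+\int k_h\gamma+\sigma S(1)-nS'(1),\\
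F^-&=A+nH-(n+1)J_1(S),\quad& F^+&=\frac{n(n+1)}{1-\theta}-\int k_F\gamma-(n+1)J_1(S),
\end{aligned}
\end{equation}
where $k_h=\bar s-(1+\sigma s)\bar s^{\,n}\ge0$ and $k_F=1-(1+ns)\bar s^{\,n}\ge0$. We will use the beta integrals
\begin{equation}\label{ints}
\begin{gathered}
D\!\int s\bar s^{\,n-p}=E\!\int s\bar s^{\,n}=1,\qquad E\!\int k_h=\frac{n\sigma}2,\qquad E\!\int k_F=n(n+1),\\
\frac{\int\bar s\,k_F}{\int k_F}=\frac{n+1}{2(n+3)}\le\frac9{26}.
\end{gathered}
\end{equation}
The last output, $S^+$, is estimated in Appendix \ref{A2}.

\begin{lemma}\label{Splus}
In the flat problem $S^+=S_0+\mathcal T_1\gamma+\mathcal T_2S$, with $\mathcal T_1,\mathcal T_2$ linear. It is positive if $\gamma$ and $S$ are, and
\[
\|S_0\|\le\tfrac35n\sigma,\qquad\|\mathcal T_1\gamma\|\le\tfrac5{16}n\sigma\,\sup_{[0,1]}|\gamma|/E,\qquad\|\mathcal T_2S\|\le5\|S\|.
\]
\end{lemma}

To return to the true problem, put
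\[
Z_j=G_j(0)+S_j(1),\qquad \varepsilon_j=t_j-b+\sup_{[0,1]}|\omega_j|/G_j(0).
\]
Then $\varepsilon_j\to0$, because $T=\infty$. By \eqref{Lambda}, $G(0)\le G\le G(0)\bar s^{\,-p}$ on $[0,1)$, so $|v|\le C(Z+|h^-|+|F^-|)$ there. The two equations $U(1)=U'(1)=0$ are perturbed by at most $C\varepsilon_j$ times this bound. Hence \eqref{formulas} holds with errors $O(\varepsilon_jZ_j)$. The true and flat $U$ differ by $O(\varepsilon_jZ_j)$ in $C^2[0,1]$, and both have a double zero at $1$. So the error in $S^+$ also has norm $O(\varepsilon_jZ_j)$.

\subsection{A priori bounds}

Let $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_H$ denote averages over $(0,1)$ with the weights $\bar s^{\,n}G$ and $s\bar s^{\,n}G$. Since $G$ is nondecreasing and $\bar s^{\,p}G$ is nonincreasing,
\begin{equation}\label{means}
\frac1{n+2}\le\frac HA=\langle s\rangle_A\le\frac1{3+2\theta},\qquad\langle s\rangle_H\le\frac1\sigma,\qquad DH\le G(0)\le(n+1)A.
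\end{equation}
In particular $A+nH\ge3\sigma H$. Also $(n+1)J_1\le3J_2$. So in the flat problem, as long as $h^-\ge0$,
\begin{equation}\label{Fbounds}
F^-\ge3\sigma h^-,\qquad F^-\ge(A+nH)\Big(1-\frac{J_2}{2H}\Big),\qquad (F^-)^2\ge4nA\,h^-.
\end{equation}
The third bound follows from the second and $(A+nH)^2\ge4nAH$.

\begin{lemma}\label{apriori}
The errors $\varepsilon_j$ decay exponentially, and $\rho_j(t_j-b)^{-p}$ grows exponentially. For large $j$, the numbers $Z_j,h_j^\pm,F_j^\pm,q_j,\gamma_j(1)$ lie between two positive constants. With $Y_j=S_j/h_j^-$, we have for large $j$
\begin{equation}\label{box}
pq_j\le\tfrac13,\qquad q_j\le\tfrac29,\qquad\gamma_j\le\theta E\le\tfrac{33}{32}D,\qquad\|Y_j\|\le\tfrac15\theta,\qquad\|S_j\|\le\tfrac3{10}\theta.
\end{equation}
\end{lemma}

\begin{proof}
All statements refer to large $j$.

\emph{Signs and boundedness.} By \eqref{formulas}, $h^+$ is at least a positive constant times $Z$. By \eqref{match}, $h^->0$. Hence $J_2(S)\le H+o(Z)$, so $Z\asymp G(0)\asymp H$. The second bound in \eqref{Fbounds} gives $F^-\asymp Z$, and then $F^+>0$ by \eqref{match}. The formula for $F^+$ now bounds $\gamma(0)$. So $Z\asymp1$, and all errors are $o(1)$.

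Eliminating $r_j$ from \eqref{match}, we obtain
\begin{gather}
q_j=\frac{F_j^+}{h_j^+}\Big(\frac{h^-}{F^-}\Big)_{j-1},\qquad
q_j^2=\frac{\gamma_j(1)}{h_j^+}\Big(\frac{h^-}{G(0)}\Big)_{j-1},\qquad
\gamma_j(1)=\frac{(F_j^+)^2}{h_j^+}\,\mathcal K_{j-1},\label{rec1}\\
\mathcal K:=\frac{h^-G(0)}{(F^-)^2},\qquad
\frac{\gamma_j'(s)}{\gamma_j(s)}=q_j\Lambda_{j-1}(-q_j\bar s),\qquad
Y_{j-1}(x)=\frac{q_j}{h_j^+}\,S_j^+(x/q_j).\label{rec2}
\end{gather}
The first relation gives $q_j\le q_0+o(1)$, where $q_0=\theta(n+1)/[3(1-\theta)\sigma^2]$. Both $q_0$ and $pq_0$ increase with $\theta$, so $q_0\le0.24$ and $pq_0\le0.36$. It follows that $t_j-b\asymp\ell_j$ decays exponentially. Also $\zeta$ is carried by $[0,1/3]$, so $\|S_j\|$ is bounded.

Let $T_j=\int_{y\ge t_j}(y-b)^{-p}d\rho$. The bound $G_j(0)\le C$ implies $T_j\le C\rho_j(t_j-b)^{-p}=C(T_j-T_{j-1})$. So $T_j$ and $\rho_j(t_j-b)^{-p}$ grow exponentially. As $|\omega_j|/G_j(0)\le C/T_j$, the errors decay exponentially.

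\emph{The bound on $q_j$.} By \eqref{rec2}, $\gamma_j(s)\ge(1-pq_j\bar s)\gamma_j(1)$. Since $0.36\cdot\frac9{26}<\frac18$, \eqref{ints} gives
\begin{equation}\label{Fplus}
F_j^+\le n(n+1)\Big(\frac1{1-\theta}-\frac78x_j\Big)+o(1),\qquad x_j=\gamma_j(1)/E.
\end{equation}
Up to $o(1)$, \eqref{means}--\eqref{rec1} give $F_j^+\ge3\sigma q_jh_j^+$ and $\gamma_j(1)\ge Dq_j^2h_j^+$, while $h_j^+\ge n\sigma/\theta$. Insert these in \eqref{Fplus} and use $D\ge3\sigma$ and $n/(n+2)\ge3/5$. We get $q_j+0.525\,q_j^2\le q_0+o(1)$, and therefore
\[
pq_j+0.2625\,(pq_j)^2\le0.36+o(1).
\]
This forces $pq_j\le1/3$, and hence $q_j\le2/9$.

\emph{The bound on $\gamma_j$.} By \eqref{means} and \eqref{Fbounds}, $\mathcal K\le(n+1)/(4n)+o(1)$. The last relation in \eqref{rec1} yields
\[
x_j\le\theta\,\frac{(n+1)^2}{4\sigma(n+2)}\Big(\frac1{1-\theta}-\frac78x_j\Big)^2+o(1).
\]
The fraction is at most $2/5$. If $x_j\ge\theta$, the bracket lies between $-o(1)$ and $25/16$, and the right side is at most $0.98\,\theta+o(1)$. So $x_j<\theta$. The inequality $\theta E\le\frac{33}{32}D$ reads $32\theta^3+156\theta^2+310\theta\le198$, which holds for $\theta\le1/2$.

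\emph{The bound on $Y_j$.} We now have $H\le1+\theta\le3/2$, and $n\sigma/\theta\ge35/2$. Lemma \ref{Splus} gives
\begin{equation}\label{Ybound}
\|Y_{j-1}\|\le\frac{q_j}{h_j^+}\|S_j^+\|\le\frac29\Big(0.757\,\theta+\frac27\|S_j\|\Big)+o(1).
\end{equation}
Since $\|S_j\|\le\frac32\|Y_j\|+o(1)$, we get $\limsup\|Y_j\|\le0.19\,\theta$. This proves \eqref{box}.

Finally, $h^-=H/(1+J_2(Y))+o(1)$ is bounded below. Under \eqref{box} the flat expression for $F^+$ satisfies
\begin{equation}\label{Flower}
F^+\ge(n+1)\Big[n\Big(\frac1{1-\theta}-\theta\Big)-\frac3{10}\theta\Big]\ge8.7\,(n+1)\,\theta.
\end{equation}
The lower bounds on $q_j$ and $\gamma_j(1)$ now follow from \eqref{rec1}.
\end{proof}

\subsection{The recursion is a contraction}

Take two non-exceptional edges with the same $\theta$, and number their holes in any way. Let $\delta$ denote the difference between the two at the same index $j$. Put $\phi=\delta\log\gamma_j$ and
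\begin{gather*}
\sfL=\sup_{[-1/3,1)}|\delta\Lambda_j|,\qquad \sfb=\sup_{[-1/3,1]}|\phi'|,\qquad \sfa=|\phi(1)|,\\
\sfc=|\delta\log q_j|,\qquad \sfy=\|\delta Y_j\|/\theta,\qquad \sfm=\|\delta S_j\|/\theta.
\end{gather*}

\begin{lemma}\label{contract}
The following hold up to errors exponentially small in $j$. Each symbol on the right stands for its maximum over the indices $j-1,j,j+1$.
\begin{align}
\sfL&\le\tfrac23\sfa+\tfrac98\sfb,\label{cL}\\
\sfb&\le\tfrac29\sfL+\tfrac13\sfc,\label{cb}\\
\sfa&\le\max\big\{\sfb,\ \tfrac7{9\sigma}\sfL+\tfrac76\theta\sfy+(0.23+\tfrac15\theta)\sfm\big\},\label{ca}\\
\sfc&\le\tfrac12\max\{\sfa,\sfb\}+\tfrac1{2\sigma}\sfL+\theta\sfy+\tfrac1{10}\theta\sfm,\label{cc}\\
\sfy&\le0.2\,\sfc+0.06\,(\sfa+\sfb)+0.084\,\sfm,\label{cy}\\
\sfm&\le1.8\,\sfy+0.1\,(\sfa+\sfb).\label{cm}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{apriori} we may use the flat formulas. To bound the difference of an expression, we differentiate it along a path joining its two sets of arguments. We interpolate $\gamma$, $G$ and $q$ geometrically, and $S$ and $Y$ linearly. This preserves positivity, the bounds \eqref{box}, and the first bound in \eqref{Lambda}, hence also \eqref{means}.

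\emph{Proof of \eqref{cL}.} Let $\beta=\gamma/G$ and $\lambda=\gamma'/\gamma\in[0,p/\bar s]$. Then $\Lambda=(1-\beta)p/\bar s+\beta\lambda$, and its variation is
\[
\beta\phi'-\beta(1-\beta)(p/\bar s-\lambda)\,\phi.
\]
We have $|\phi|\le\sfa+\bar s\,\sfb$. The coefficient of $\sfb$ is therefore at most $\beta+2\beta(1-\beta)\le9/8$. Since $\beta/(1-\beta)\le\frac{33}{32}\bar s^{\,p}$, the coefficient of $\sfa$ is at most
\[
\Big(\frac{33}{32}\Big)^{1/p}\max_\beta\,p\,\beta^{1-1/p}(1-\beta)^{1+1/p}
=\Big(\frac{33}{32}\Big)^{1/p}\cdot\frac{p^2-1}{4p}\Big(\frac{p+1}{p-1}\Big)^{1/p}.
\]
The factor after the dot has logarithmic derivative $p^{-2}\big(p-\log\frac{p+1}{p-1}\big)$. So its maximum on $[3/2,2]$ is at an endpoint, and equals $3\sqrt3/8$. The product is below $2/3$.

\emph{Proof of \eqref{cb}.} In \eqref{rec2} the argument $z=-q\bar s$ lies in $[-1/3,0]$. Changing $\Lambda$ at fixed $q$ costs at most $q\sfL$. The derivative in $\log q$ at fixed $\Lambda$ is $q(\Lambda+z\Lambda')$, which lies in $[0,pq]$ by \eqref{Lambda}.

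\emph{The variation of $\mathcal K$.} As functions of $G$ and $Y$, with $J_i=J_i(Y)$,
\[
h^-=\frac H{1+J_2},\qquad F^-=A+n_YH,\qquad n_Y=n-\frac{(n+1)J_1}{1+J_2}\in[3,n].
\]
Let $\varphi=\delta\log(G/G(0))$, so that $\varphi(0)=0$ and $|\varphi'|\le\sfL$. The variation of $\log\mathcal K$ with $G$ is
\[
\chi\big(\langle\varphi\rangle_H-\langle\varphi\rangle_A\big)-\langle\varphi\rangle_A,\qquad\chi=\frac{A-n_YH}{A+n_YH}.
\]
By \eqref{means}, $0\le\chi\le1/3$. The $H$-law stochastically dominates the $A$-law, so $|\langle\varphi\rangle_H-\langle\varphi\rangle_A|\le(\langle s\rangle_H-\langle s\rangle_A)\sfL$. Using $\langle s\rangle_A\le2/(3\sigma)$, we bound the variation by $7\sfL/(9\sigma)$.

The variation of $\log\mathcal K$ with $Y$ is $\nu_1\,\delta J_1-\nu_2\,\delta J_2$, where
\[
\nu_1=\frac{2(n+1)h^-}{F^-}\in\Big[\frac56,\frac43\Big],\qquad\nu_2=\frac{1+\nu_1J_1}{1+J_2}\in\Big[\frac56,1\Big].
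\]
These ranges follow from \eqref{means}, \eqref{Fbounds} and $\frac32J_1\le J_2\le\frac15$. The coefficients of $\delta Y(1)$ and $\delta Y'(1)$ are then at most $7/6$ in modulus. The ratio $h^-/G(0)$ is treated in the same way. We obtain
\begin{equation}\label{dK}
|\delta\log\mathcal K|\le\frac7{9\sigma}\sfL+\frac76\theta\sfy,\qquad
\Big|\delta\log\frac{h^-}{G(0)}\Big|\le\frac\sfL\sigma+2\theta\sfy.
\end{equation}

\emph{Proof of \eqref{ca} and \eqref{cc}.} By \eqref{formulas}, \eqref{ints} and \eqref{Flower},
\begin{equation}\label{dplus}
\Big|\delta\log h^+-\int\phi\,d\pi_h\Big|\le\frac\theta5\sfm,\qquad
\Big|\delta\log F^++\int\phi\,d\pi_F\Big|\le\frac\sfm{8.7}.
\end{equation}
Here $\pi_h$ and $\pi_F$ are positive measures on $[0,1]$, and $\pi_h$ has mass at most $\theta^2/2\le1/8$. The signs in \eqref{dplus} provide a negative feedback. Let $\varpi$ be the mass of $2\pi_F+\pi_h$, and note that $|\phi-\phi(1)|\le\sfb$ on $[0,1]$. The last relation in \eqref{rec1} gives
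\[
(1+\varpi)\,\sfa\le\varpi\,\sfb+|\delta\log\mathcal K|+\Big(\frac2{8.7}+\frac\theta5\Big)\sfm.
\]
With \eqref{dK} this proves \eqref{ca}. Similarly $|\phi(1)-\int\phi\,d\pi_h|\le\max\{\sfa,\sfb\}$, and the second relation in \eqref{rec1} gives \eqref{cc}.

\emph{Proof of \eqref{cy}.} Let $c^+$ and $\zeta^+$ be the constant and the measure of $S^+$. The function $qS^+(x/q)$ has constant $qc^+$, and its measure is $q^2$ times the dilate of $\zeta^+$ by $q$. Its Lipschitz constant in $\log q$ is therefore at most $qc^++6q^2\|\zeta^+\|\le q\|S^+\|$. As in \eqref{Ybound}, $q\|S^+\|/h^+\le\theta/5$ along the path. By \eqref{rec2}, \eqref{dplus} and Lemma \ref{Splus},
\[
\theta\sfy\le\frac\theta5\Big(\sfc+\frac{\sfa+\sfb}8+\frac\theta5\sfm\Big)+\frac29\Big(\frac5{16}\theta^2(\sfa+\sfb)+\frac27\theta\sfm\Big).
\]
This implies \eqref{cy}.

\emph{Proof of \eqref{cm}.} Differentiate $S=HY/(1+J_2(Y))$, and use $H\le3/2$, $|\delta H|\le\theta(\sfa+\sfb)$, $\|Y\|\le\theta/5$ and $|\delta J_2|\le2\|\delta Y\|$.
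\end{proof}

Evaluate the right sides of \eqref{cL}--\eqref{cm} at
\begin{equation}\label{vector}
(\sfL,\sfb,\sfa,\sfc,\sfy,\sfm)=(1,\ 0.47,\ 0.68,\ 0.72,\ 0.27,\ 0.61).
\end{equation}
They are convex in $\theta$, so it suffices to check $\theta=0$ and $\theta=1/2$. They are at most
\[
(0.983,\ 0.463,\ 0.670,\ 0.706,\ 0.265,\ 0.601),
\]
which is less than $0.99$ times \eqref{vector} in every component. Divide each of the six quantities by its entry in \eqref{vector}, and let $\mathsf D_J$ be the supremum of these ratios over $j\ge J$. It is finite for large $J$, by Lemma \ref{apriori} and \eqref{cL}. We have shown that
\[
\mathsf D_{J+1}\le0.99\,\mathsf D_J+O(e^{-\epsilon J})
\]
for some $\epsilon>0$. Hence $\mathsf D_J$ decays exponentially. So does $\delta\log r_j$, since $r_j=F_{j-1}^-/F_j^+$.

First compare an edge with itself, with the numbering shifted by one. This shows that $q_j$ and $r_j$ converge exponentially fast to limits $q,r>0$. Then compare two different edges. This shows that $q$ and $r$ depend only on $\theta$.

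\subsection{The exponent and the density}

Define $\eta$ by $r=q^{\nu}$ and $\nu=\theta+\eta$. Since $\rho_j/\rho_{j-1}=r_jq_j^{1-\theta}$, the exponential convergence proves \eqref{law}.

We have $q<r$, because $\rho_j(t_j-b)^{-p}$ grows exponentially. We have $r<1$, because $F^+-F^-\ge D/(1-\theta)-\theta E+o(1)$ and $E<4D$. Thus $0<\nu<1$. Inserting \eqref{law} in \eqref{bulk} now gives \eqref{density}. As a function of $\log z$, $\Pi$ has Fourier coefficients proportional to $1/\sin\pi(\nu+2\pi im/\log q)$, $m\in\mathbb Z$. So it is not constant.

It remains to show that $\eta>0$. In \eqref{gright} put $x=(t_J-b)s$ and divide by $r^J$. Since $q<r<1$, the result converges in $L^1_{\rm loc}[0,\infty)$, as $J\to\infty$, to a positive multiple of
\[
g_\infty(s)=\sum_{j\in\mathbb Z}r^j\big[(1-sq^{-j})_+^{\theta-1}-1\big].
\]
Hence $U_\infty(x)=\int_0^x(x-s)^ng_\infty(s)\,ds$ is nonnegative and has a double zero at $x=1$. The double zero gives \eqref{eqs}. As $U_\infty\not\equiv0$ and $g_\infty(qs)=rg_\infty(s)$,
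\begin{align*}
0<\int_q^1\frac{U_\infty(x)}{x^{\nu+n+2}}\,dx
&=\int_0^1s^\nu\bar s^{\,n}ds\int_0^\infty\frac{(1-s)_+^{\theta-1}-1}{s^{\nu+1}}\,ds\\
&=\frac{\Gamma(\theta)\Gamma(-\nu)}{\Gamma(-\eta)}\int_0^1s^\nu\bar s^{\,n}ds.
\end{align*}
Since $\Gamma(-\nu)<0$ and $|\eta|<1$, this forces $\eta>0$.

Finally let $\theta\to0$. By \eqref{formulas} and \eqref{box}, the limiting values of $h^-,F^-,\theta h^+,F^+$ tend to $1,6,6,12$. So $r\to1/2$ and $q\sim\theta/3$, and the behaviour of $\eta$ follows. Theorem \ref{thm1} is proved.

\subsection{The gas pushed by a wall}\label{wall}

Let $f$ be as in Theorem \ref{thm2}(1), viewed as a function of $t$. Let $\mu$ be a radial measure of finite mass and energy that satisfies \eqref{Frost} with $V=-K*f$ and $R<R_*$. By \eqref{red1},
\[
U:=c_1^{-1}t^{d/2-1}u=I^{1+\theta}(\tau^\kappa P),\qquad P=P_\mu-P_f+{\rm const}.
\]
There is no atom at the origin. For $k\ge0$ it would have infinite energy. For $k<0$ it would make $P$, and hence $u$, strictly decreasing near the origin, contrary to \eqref{Frost}. So $v=tP'+\kappa P$ satisfies
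\begin{equation}\label{global}
v'=t^{-\kappa}(t^{\kappa+1}P')'=W-I_-^{1+\theta}\rho,\qquad W=I_-^{1+\theta}f>0,\qquad W''=I_-^\theta(-df)>0
\end{equation}
for $0<t<R_*^2$. The following lemma is proved in Appendix \ref{A3}.

\begin{lemma}\label{core}
Let $\mu_i$ be such measures, with wall radii tending to $R_*$, and suppose that $M_{\mu_i}\to M_f$ pointwise. Then for large $i$ the support of $\mu_i$ contains a ball centred at the origin.
\end{lemma}

For the minimiser in part (1), formula \eqref{beta} below gives
\[
\mathcal E[\mu]-\mathcal E[f]=\frac{c_0}2\int_0^\infty(M_\mu-M_f)^2\,\tau^{-\kappa-1}d\tau.
\]
The normalised restriction of $f$ to $\{|x|\le R\}$ is a competitor, so this tends to zero as $R\to R_*$. By monotonicity $M_\mu\to M_f$ pointwise, and Lemma \ref{core} applies.

Let $[0,b]$ be the largest interval of this form in $\supp\rho$. Then \eqref{system} holds up to the wall, with the $W$ of \eqref{global}. Since $v'(b)=0<W(b)$, there is mass beyond $b$, so $t=b$ is an edge.

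Suppose that it is exceptional, so that $T<\infty$. Subtract $(1-\theta)y^{-p}x$ from the bracket in \eqref{gright}. What remains has $L^1(0,X)$ norm at most $CX^2y^{-p}\min(1,X/y)$. Therefore
\[
v(b+x)=\Big(W''(b)+\frac{1-\theta}{\Gamma(\theta)}\,T\Big)\frac{x^3}6+o(x^3).
\]
So $U>0$ just beyond $b$, and there is a hole $(b,b')$ with $b'\in\supp\rho$. In this hole $g$ increases from $g_0=0$, by \eqref{gprime} and \eqref{global}. Hence $v>0$ there and $U(b')>0$, contrary to \eqref{Frost}. This proves part (1).

For part (2), project stereographically from the north pole. Distances transform as $|y-y'|^2=4|x-x'|^2/[(1+t)(1+t')]$, and the allowed set becomes a ball. Weight the projected measures by $(1+t)^\kappa$, times a constant chosen so that the uniform measure becomes a probability density $f\propto(1+t)^{\kappa-d}$. This $f$ satisfies the assumptions of part (1) with $R_*=\infty$.

Let $e_0$ and $e_\varepsilon$ be the minima of $\iint K$ on the sphere and on the allowed set. The uniform measure has constant potential $e_0$. The constrained minimiser has potential at least $e_\varepsilon$ on the allowed set, with equality on its support. So its image, multiplied by $e_0/e_\varepsilon$ (by $1$ if $k=0$), is a measure $\mu$ satisfying \eqref{Frost} with $V=-K*f$.

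As $\varepsilon\to0$, we have $e_\varepsilon\to e_0$, and the minimisers converge weakly to the uniform measure. The function $(1+t)^\kappa\,\mathbb P(tB\le\tau)$ is $O(1/t)$ at infinity, so it is continuous on the sphere. Hence $M_\mu\to M_f$. The rest of the argument, and the proof of Theorem \ref{thm1}, used only \eqref{Frost} and not the total mass. This proves Theorem \ref{thm2}.

\section{Conclusions}\label{conclusions}

We have classified the edges of a Riesz gas in a smooth radial trap for $k>-2$ and $d-5\le k<d-4$. Unless the density vanishes at least as fast as $\xi^{1-\theta}$, the edge consists of holes and delta peaks in asymptotically geometric progression. The ratio $q$, the exponent $\eta$ and the log-periodic profile are universal. A slightly compressed neutral plasma with a smooth nonincreasing background always has such an edge. The one hole and one peak seen on the line in \cite{K21} thus become, for the same exponents in three dimensions, a pattern that repeats on all smaller scales.

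Several questions remain open. Lemma \ref{discrete} does not use $\theta\le1/2$ in an essential way, but our a priori bounds and contraction estimates do. We have not proved convergence of the ratios for $k<d-5$. Radial symmetry is used throughout, so a flat wall in $d\ge3$ is not covered. At finite $N$ the sequence of peaks must stop, and \eqref{law} suggests that only of order $\log N$ of them are occupied. It would be interesting to know whether this produces log-periodic corrections to the free energy and to the large deviations of the farthest particle.

\appendix
\section{Appendix}

\subsection{The radial potential}\label{A1}

Let $B'$ be an independent copy of $B$. Let $K_1(\tau)=\tau^{-\kappa}/\kappa$, or $-\log\tau$ if $\kappa=0$. We claim that, for $|x|^2=t$, the mean of $K(x-x')$ over the sphere $|x'|^2=y$ equals
\begin{equation}\label{beta}
c_0\,\Ex\,K_1\big(\max(tB,yB')\big),\qquad c_0=\frac{\Gamma(\kappa+1)\Gamma(\sigma)}{2\,\Gamma(d/2)},
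\end{equation}
up to an additive constant when $k=0$. For $t<y$, the $t$-derivative of the spherical mean is \cite[Eq.~(2.2)]{CMSVW}
\[
\frac{1-\sigma}d\,y^{-\kappa-1}\,{}_2F_1\big(\kappa+1,2-\sigma;\tfrac d2+1;t/y\big).
\]
The $t$-derivative of \eqref{beta} is $-c_0\Ex[B(tB)^{-\kappa-1}1_{B'<tB/y}]$. Expand the distribution function of $B'$ in powers, and use $\Ex B^{j}=(\kappa+1)_j/(d/2)_j$, where $(a)_j$ is the rising factorial. This gives the same series. The two expressions agree at $t=0$ and are symmetric in $t$ and $y$, which proves the claim.

Thus $K*\mu=\Ex\,\tilde P(tB)$, with $\tilde P'=-c_0\tau^{-\kappa-1}M_\mu$. The density of $tB$ is proportional to $t^{1-d/2}\tau^\kappa(t-\tau)_+^{\sigma-2}$. This gives both \eqref{red1} and $M_\mu'\propto\tau^\kappa I_-^{\sigma-1}\rho$. Taking for $P_\mu$ a suitable positive multiple of $\tilde P$, we obtain \eqref{red2}.

\subsection{Proof of Lemma \ref{Splus}}\label{A2}

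The flat problem is linear in $(G,S)$. As a function of $1/x$, $U(x)/x^{n+1}$ is an affine function plus a positive mixture of the convex functions $x^{-2}$, $x^{-2}(x+\xi)^{-1}$ and $(1-s/x)_+^{n+1}$. It has a double zero at $x=1$, so $U\ge0$ on $[0,1]$ and $\zeta^+\ge0$. From \eqref{formulas},
\begin{equation}\label{cplus}
c^+=nv(1)=c+\frac n2\big(\theta S(1)-\sigma S'(1)\big)+\frac n2\int\big[\bar s^{\,2}-(1+(n-2)s)\bar s^{\,n}\big]G.
\end{equation}
The bracket is nonnegative, so $S^+$ is positive.

First let $S=0$. Integration by parts gives $\|\zeta^+\|=\partial^{\sigma-1}U(1)/\Gamma(\sigma)=n\sigma\int_0^1v$. Direct integration yields
\begin{align*}
G=D\bar s^{\,-p}:&\qquad c^+=\tfrac12n\sigma,&\|\zeta^+\|&=\tfrac16n\theta(1+\theta),\\
G=E:&\qquad c^+=\tfrac16n\sigma(1+\theta),&\|\zeta^+\|&=\tfrac1{24}n\sigma\theta(1+\theta).
\end{align*}
Together with positivity, these give the bounds on $S_0$ and $\mathcal T_1$.

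Now let $G=0$ and let $S$ be signed. By \eqref{cplus}, $|c^+|\le\frac{15}8|c|+\frac{21}4\|\zeta\|$. On $(1,\infty)$, $\zeta^+$ is the image of $z^\sigma d\zeta$ under $\xi\mapsto1+\xi$, where $z=\xi/(1+\xi)$. This part has norm at most $\|\zeta\|$, because $z^{\sigma+1}+\sigma z^\sigma(1-z)\le1$. Inside the hole,
\begin{gather*}
U(x)=x^\sigma(1-x)^2\Big[c+\int\mathcal R_\xi(x)\,d\zeta(\xi)\Big],\\
\mathcal R_\xi(x)=\frac1{(1+\xi)^2(x+\xi)}+\frac1{1+\xi}+\frac1{(1+\xi)^2}.
\end{gather*}
Both $\mathcal R_\xi$ and $|\xi\partial_\xi\mathcal R_\xi|$ are at most $2+1/x$. So the part of $\zeta^+$ on $(0,1)$ has total variation at most
\begin{align*}
&\frac{\sin\pi\theta}\pi\int_0^1x^\sigma(1-x)^{-\theta}\Big[|c|+\Big(2+\frac1x\Big)\|\zeta\|\Big]dx\\
&\qquad=\frac{(\theta)_3}6|c|+\Big(\frac{(\theta)_3}3+\frac{(\theta)_2}2\Big)\|\zeta\|\le\frac5{16}|c|+\|\zeta\|.
\end{align*}
Altogether $\|\mathcal T_2S\|\le\frac52|c|+\frac{37}4\|\zeta\|\le5\|S\|$.\qed

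\subsection{Proof of Lemma \ref{core}}\label{A3}

We adapt the energy method for compact supports \cite{Bernis}, combined with a De Giorgi iteration. Fix $0<\tau_0<\tau_1<R_*^2$ and let $\omega=\min_{[0,\tau_1]}W''>0$. Put
\[
Q=I^{1-\theta}U=I^2(\tau^\kappa P),
\]
which is nonnegative up to the wall.

\emph{$Q$ is small.} By monotonicity, $\tau^{\kappa+1}P'=c_2(M_f-M_{\mu_i})\to0$ uniformly on $[0,\tau_1]$. Hence $\tau^\kappa(P-P(\tau_1))\to0$ in $L^1(0,\tau_1)$, and $v'\to0$ as a distribution. In a hole $v'''\ge\omega$, so for large $i$ the support meets $[\tau_0,\tau_1]$. At such a point $U=0$, which forces $P(\tau_1)\to0$. Thus $Q\to0$ uniformly on $[0,\tau_1]$. Also $\int_{y\ge\tau_0}y^\theta d\rho\le CM_{\mu_i}(\tau_0)$. By \eqref{global}, $Q$ is bounded in $C^{4,\theta}[\tau_0,\tau_1]$.

\emph{An energy inequality.} Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,\tau_0]$ and to $0$ beyond $\tau_1$. Put $X=\partial^{1-\theta}(\psi^2Q)=I^{1+\theta}(\psi^2Q)''$. By Marchaud's formula,
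\[
X(t)-\psi^2(t)U(t)=\frac{1-\theta}{\Gamma(\theta)}\int_0^t\frac{\psi^2(t)-\psi^2(y)}{(t-y)^{2-\theta}}\,Q(y)\,dy\le0.
\]
Hence $\int X\,d\rho\le0$. Let $\mathcal DQ=(\tau^{-\kappa}Q'')'=P'$. By \eqref{global},
\[
\omega\int\psi^2Q\le\int\psi^2QW''-\int X\,d\rho=\int(\psi^2Q)''\,v'=-\int\tau^{\kappa+1}\,\mathcal D(\psi^2Q)\,\mathcal DQ.
\]
The boundary term at the origin is a multiple of $(M_f-M_\mu)P$, and it vanishes. For $k<0$ this holds because $P$ is bounded. For $k\ge0$ it holds because $P_\mu$ is nonincreasing and, by finiteness of the energy, integrable against $dM_\mu$ and $dM_f$ near $0$. We now use the identity
\[
\mathcal D(\psi^2Q)\,\mathcal DQ=\big(\mathcal D(\psi Q)\big)^2-\big([\mathcal D,\psi]Q\big)^2+\big([[\mathcal D,\psi],\psi]Q\big)\,\mathcal DQ.
\]
The first term has a favourable sign. The other two are supported in $\supp\psi'$ and contain at most four derivatives of $Q$ in total. Moving all the derivatives onto one factor, we obtain
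\[
\int\psi^2Q\le C_\psi\,\|Q\|_{C^4(\supp\psi')}\int_{\supp\psi'}Q,
\]
where $C_\psi$ grows polynomially with the derivatives of $\psi$.

\emph{Iteration.} Let $y_m=\frac12(\tau_0+\tau_1)+2^{-m-1}(\tau_1-\tau_0)$ and $\mathcal Q_m=\int_0^{y_m}Q$. Let $\psi$ drop from $1$ to $0$ inside $(y_{m+1},y_m)$. Interpolation between $L^1$ and $C^{4,\theta}$ on $[\tau_0,y_m]$ gives $\|Q\|_{C^4}\le C\mathcal Q_m^{\epsilon}$, with $\epsilon=\theta/(5+\theta)$. Therefore
\[
\mathcal Q_{m+1}\le C^{m+1}\mathcal Q_m^{1+\epsilon},
\]
with $C$ independent of $i$. For large $i$, $\mathcal Q_0$ is small enough to force $\mathcal Q_m\to0$. Then $Q$, and hence $v$, vanishes on $(0,\tau_0]$. Since $v'''>0$ in holes, this interval lies in $\supp\rho$.\qed

\begin{thebibliography}{99}
\bibitem{Lewin} M. Lewin, Coulomb and Riesz gases: the known and the unknown, \emph{J. Math. Phys.} \textbf{63} (2022) 061101.
\bibitem{BHS} S. V. Borodachov, D. P. Hardin and E. B. Saff, \emph{Discrete Energy on Rectifiable Sets}, Springer, 2019.
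\bibitem{BLY} S.-S. Byun, Y.-W. Lee and E. Yoo, Confinement transitions in half-space constrained Riesz gases, arXiv:2608.11813.
\bibitem{DM} D. S. Dean and S. N. Majumdar, Large deviations of extreme eigenvalues of random matrices, \emph{Phys. Rev. Lett.} \textbf{97} (2006) 160201.
\bibitem{Dhar} A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Exact extremal statistics in the classical 1D Coulomb gas, \emph{Phys. Rev. Lett.} \textbf{119} (2017) 060601.
\bibitem{K22} J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, Edge fluctuations and third-order phase transition in harmonically confined long-range systems, arXiv:2112.00700.
\bibitem{CSS} L. A. Caffarelli, S. Salsa and L. Silvestre, Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian, \emph{Invent. Math.} \textbf{171} (2008) 425.
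\bibitem{Agarwal} S. Agarwal, A. Dhar, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, Harmonically confined particles with long-range repulsive interactions, \emph{Phys. Rev. Lett.} \textbf{123} (2019) 100603.
\bibitem{Cunden} F. D. Cunden, P. Facchi, M. Ligab\`o and P. Vivo, Universality of the third-order phase transition in the constrained Coulomb gas, \emph{J. Stat. Mech.} (2017) 053303.
\bibitem{FM} R. L. Frank and R. W. Matzke, Minimizers for an aggregation model with attractive--repulsive interaction, \emph{Arch. Ration. Mech. Anal.} \textbf{249} (2025).
\bibitem{K21} J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel and G. Schehr, Harmonically confined long-ranged interacting gas in the presence of a hard wall, arXiv:2107.00524.
\bibitem{LW} Y. Li and Q. Wang, Wall pressure and confinement transitions in Riesz gases, arXiv:2612.48113.
\bibitem{CSW} D. Chafa\"\i, E. B. Saff and R. S. Womersley, Threshold condensation to singular support for a Riesz equilibrium problem, arXiv:2206.04956.
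\bibitem{CMSVW} D. Chafa\"\i, R. W. Matzke, E. B. Saff, M. Q. H. Vu and R. S. Womersley, Riesz energy with a radial external field: when is the equilibrium support a sphere?, arXiv:2405.00120.
\bibitem{Sornette} D. Sornette, Discrete-scale invariance and complex dimensions, \emph{Phys. Rep.} \textbf{297} (1998) 239.
\bibitem{Fuller} A. T. Fuller, Study of an optimum non-linear control system, \emph{J. Electronics and Control} \textbf{15} (1963) 63.
\bibitem{Robbins} H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, \emph{J. Optim. Theory Appl.} \textbf{31} (1980) 85.
\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.
\bibitem{CS} J. A. Carrillo and R. Shu, From radial symmetry to fractal behavior of aggregation equilibria for repulsive--attractive potentials, \emph{Calc. Var. Partial Differential Equations} \textbf{62} (2023).
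\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.
\bibitem{Rubin} B. Rubin, \emph{Fractional Integrals and Potentials}, Longman, 1996.
\bibitem{Bernis} F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, \emph{Comm. Partial Differential Equations} \textbf{9} (1984) 271.
\end{thebibliography}

\end{document}
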